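# The Price of Linear Speedup: Optimal Gradient–Communication Trade-offs in Distributed Optimization via Level-value Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that minimizes an average of private convex functions spends two resources: gradient evaluations and communication rounds. We determine how they trade against each other for deterministic methods, up to absolute constants and for every modulus of continuity of the gradients. On Lipschitz problems, accuracy $\varepsilon$ with $R$ rounds and $T$ evaluations per agent requires $RT\gtrsim\varepsilon^{-3}$, however many agents there are. This remains true with unlimited messages and with all local function values at the optimum revealed. A relay algorithm with level-value adjustment attains the whole trade-off. It uses no Lipschitz constant, smoothness constant or optimal value, and it certifies its own error. As a consequence, on every connected graph of $n$ agents, the linear-speedup rate $1/\sqrt{nT}$ is attainable exactly when $T\gtrsim n$ and $R\gtrsim n^{3/2}T^{1/2}$.

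## I. Introduction

One reason to distribute an optimization problem is the hope that each agent works less as more agents join. A second hope is that the method can choose its own stepsizes. For smooth problems, the latter has been achieved by backtracking [3] and by line-search-free rules [4].

Ouyang, Xiong, Xu, You and Shi [1] pursue both goals. Their algorithm DPS-LA combines local Polyak stepsizes with the level-value adjustment of Liu et al. [2], in order to estimate the unknown values $f_i(x^\star)$. They state the rate $\mathcal O(1/\sqrt{nT})$. Such rates normally come from averaging independent noise, whereas DPS-LA is deterministic and uses exact gradients. Section III shows that DPS-LA can converge to a wrong point. The question behind it remains: how much work can a deterministic network save, and at what cost in communication?

For $G$-Lipschitz functions on a set of diameter $D$, put $H=GD/\varepsilon$. Communication sliding [5] and the multi-step primal-dual method [6] use $\mathcal O(H)$ rounds, times a network factor, and $\mathcal O(H^2)$ subgradients at every agent. The classical bound for incremental methods in a fixed order is also $\mathcal O(H^2)$ per agent [10], [11]. The lower bounds in [6]–[9] treat the resources separately. They give $nT\gtrsim H^2$, $T\gtrsim H$ and, under span restrictions, $R\gtrsim\Delta H$ on suitable graphs of diameter $\Delta$.

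We show that these three requirements cannot in general be met together, and that exactly one further requirement is missing. In high dimension, on complete graphs, stars, paths, cycles and square grids, the minimax error is of order

$$
GD\left(\frac1{\sqrt{nT}}+\frac1T+\frac\Delta R+\frac1{(RT)^{1/3}}\right). \tag{1}
$$

This is one case of a law that holds for every smoothness class. There are two contributions.

1. **Algorithm.** In Relay-LA, groups of agents pass one iterate among themselves, and a primal-dual step couples the groups. All stepsizes are computed from the gap between the best function value and a certified level-value. Varying the group size traces the optimal trade-off.

2. **Theory.** We prove a matching lower bound for all deterministic protocols. It allows adaptive schedules, arbitrary queries and unlimited messages. The hard functions have a common minimizer with value zero, so knowing $f_i(x^\star)$ does not help. The bounds match without logarithmic factors for Lipschitz, Hölder, smooth and mixed classes. We know of no published result that gives the coupled term in (1) or its analogue for these classes.

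Section II fixes the model and Section III develops the algorithm. Section IV proves the main theorems, Section V derives their consequences, and Section VI concludes. The lemmas are proved in the Appendix.

*Notation.* Norms are Euclidean, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

**Assumption 1.** The $n\ge2$ agents are the vertices of a known, fixed, connected, undirected graph of diameter $\Delta$.

Let $\rho$ be the largest distance between two sets of $\lceil n/4\rceil$ agents. Then $1\le\rho\le\Delta$, and $\rho\asymp\Delta$ for the graphs listed before (1). A breadth-first tree delivers an exact network average to all agents in $2\Delta$ rounds.

The agents can be listed so that consecutive ones are at distance at most three [17]. To see this, walk around a spanning tree depth first. List vertices of even depth on first entry and vertices of odd depth on last exit. Every second step of the walk then lists one of its endpoints.

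For $1\le m\le n$, cut this list into $\lfloor n/m\rfloor$ consecutive *groups*, each of size between $m$ and $2m-1$. A message can visit all members of a group in $6m$ rounds.

### B. Problem Formulation

The agents solve

$$
f^\star=\min_{x\in\mathcal X}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i .
$$

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is known, compact and convex, with diameter $D>0$.

A *modulus* is a nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ for which $\mu(r)/r$ is nonincreasing.

**Assumption 3.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex. For some modulus $\mu$, we have $\|g-g'\|\le\mu(r)$ whenever $g\in\partial f_i(x)$, $g'\in\partial f_i(x')$ and $\|x-x'\|\le r$.

Examples are $\mu\equiv2G$ for Lipschitz functions, $\mu(r)=Mr^\nu$ with $0\le\nu\le1$, and sums and minima of these. Define

$$
\omega(r)=r\mu(r),\qquad \Lambda(m,J)=J\,\omega\!\left(\frac{D}{J\sqrt{mJ}}\right).
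$$

The function $\omega$ is continuous, and

$$
t\,\omega(r)\le\omega(tr)\le t^2\omega(r)\qquad(t\ge1). \tag{2}
$$

A *call* by agent $i$ at $x$ returns $f_i(x)$ and a subgradient $g_i(x)$. A *protocol* has $R+1$ computation stages, separated by $R$ rounds. In a stage, each agent makes any number of adaptively chosen calls. In a round, it sends arbitrary messages to its neighbors. All decisions are deterministic, and each agent makes at most $T$ calls in total.

Let $\mathcal E(R,T)$ be the infimum, over protocols, of the worst-case error $f(\hat x)-f^\star$ of the output $\hat x\in\mathcal X$, for the given graph, set and modulus. In our upper bounds, every agent knows $\hat x$. Our lower bounds allow $\hat x$ to be any function of all the oracle answers.

## III. Algorithm Development

We first explain why locally chosen Polyak stepsizes fail. We then describe one relay cycle and the complete algorithm.

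### A. The Bias of Local Polyak Stepsizes

Given the neighborhood average $z_{i,k}$ and a level $\bar f_i$, DPS-LA [1] computes

$$
\beta_{i,k}=\gamma\frac{f_i(z_{i,k})-\bar f_i}{\|\nabla f_i(z_{i,k})\|^2},\qquad
c_k\alpha_{i,k}=\min\Big\{\max\Big\{\beta_{i,k},\frac{c_0\alpha_0}2\Big\},\,c_{k-1}\alpha_{i,k-1}\Big\},
$$

starting from $c_{-1}\alpha_{i,-1}=c_0\alpha_0$. It then takes a projected gradient step with stepsize $\alpha_{i,k}$. The level changes only when the accumulated inequalities

$$
\langle\nabla f_i(z_{i,k}),x-z_{i,k}\rangle\le-(\gamma/\bar\gamma)\big(f_i(z_{i,k})-\bar f_i\big)
$$

become infeasible.

Take two agents with mixing weights $1/2$, and let

$$
\mathcal X=[-1,1],\qquad f_1(x)=(x-1)^2,\qquad f_2(x)=(x+1)^2/4 .
$$

Use $\gamma=\alpha_0=1$, $\bar\gamma=3/2$, $c_k=\sqrt{k+1}$, initial states $0$ and the admissible levels $\bar f_i=0$.

The minimizer of $f_i$ satisfies every inequality of agent $i$, so the levels never change. Hence $\beta_{1,k}=1/4$ and $\beta_{2,k}=1$, which gives $\alpha_{1,k}=1/(2c_k)$ and $\alpha_{2,k}=1/c_k$. The projections are inactive, and the common average satisfies

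$$
z_{k+1}=z_k-\frac{3z_k-1}{4\sqrt{k+1}}\longrightarrow\frac13 .
$$

The optimum is $3/5$. Thus Theorems 1 and 2 of [1] do not hold as stated, because unequal stepsizes reweight the objective. Our method uses a single level for $f$ and common stepsizes.

### B. One Relay Cycle

Fix a group size $m$ and an integer $K\ge1$. A cycle of length $N$ starts from a common point $c\in\mathcal X$ and a level $\bar f\le f^\star$. Put

$$
\Gamma=f(c)-\bar f,\qquad J=KN,\qquad \sigma=\frac{\Gamma N}{8D^2},\qquad\theta=\frac{\Gamma mJ}{8D^2}. \tag{3}
$$

If $\Gamma=0$, then $c$ is optimal and the method stops. Otherwise set $x_0=x_{-1}=c$, $y_{i,0}=c$ and $p_{i,0}=-g_i(c)$. Each group holds a *token* $z$, initially equal to $c$.

In pass $t=1,\dots,N$, let $\tilde x_t=2x_{t-1}-x_{t-2}$. Each token visits all members of its group, reversing direction from one pass to the next. While agent $i$ holds the token, it performs the following steps for $j=(t-1)K+1,\dots,tK$:

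$$
\begin{aligned}
w_{i,j}&=\frac{(J+j-1)\,y_{i,j-1}+z}{J+j},\\
z_{i,j}&=P_{\mathcal X}\!\left(\frac{\theta z+\sigma\tilde x_t-g_i(w_{i,j})-p_{i,t-1}}{\theta+\sigma}\right),\\
y_{i,j}&=\frac{(J+j-1)\,y_{i,j-1}+z_{i,j}}{J+j},\qquad z\leftarrow z_{i,j}.
\end{aligned} \tag{4}
$$

Let $\bar z_{i,t}$ be the mean of these $K$ points $z_{i,j}$. The pass ends with one network average:

$$
p_{i,t}=p_{i,t-1}+\sigma(\bar z_{i,t}-\tilde x_t),\qquad
\bar p_t=\frac1n\sum_ip_{i,t},\qquad
x_t=P_{\mathcal X}(x_{t-1}+\bar p_t/\sigma). \tag{5}
$$

Write $\ell_{i,j}(u)=f_i(w_{i,j})+\langle g_i(w_{i,j}),u-w_{i,j}\rangle$. The cycle returns

$$
\hat c=\frac c2+\frac1{2N}\sum_{t=1}^Nx_t,\qquad
\bar f^+=\max\Big\{\bar f,\ \min_{u\in\mathcal X}\frac1{nJ}\sum_{i,j}\ell_{i,j}(u)\Big\}. \tag{6}
$$

Since $\ell_{i,j}\le f_i$, we have $\bar f^+\le f^\star$. One more call per agent and one more average give everyone $f(\hat c)$ and $\bar f^+$.

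### C. Relay-LA Algorithm

**Algorithm 1 (Relay-LA).** The inputs are $\mathcal X$, $m$ and $K$.

1. Linearize $f$ at any common point of $\mathcal X$. Let $c$ minimize the linearization over $\mathcal X$, let $\bar f$ be the minimum value, and evaluate $f(c)$.
2. For $N=2,4,8,\dots$, do the following four times:
   - Run a cycle of length $N$.
   - Set $\bar f\leftarrow\bar f^+$.
   - Set $c\leftarrow\hat c$ if $f(\hat c)<f(c)$.

Each agent stores $\mathcal O(d)$ numbers, and each link carries $\mathcal O(d)$ numbers per round.

**Remark 1.** Several ingredients are classical. Circulating an iterate comes from incremental methods [10], and the extrapolation $\tilde x_t$ comes from Chambolle and Pock [15]. The averaging in (4) is the accelerated scheme of [16], analyzed with an inexact quadratic bound as in [14]. Reducing a certified gap in phases comes from level methods [12], [13]. In sliding methods [5], [6], each agent pays for its own initial distance to the solution. Here that cost is paid once per group, although the members hold different functions.

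## IV. Convergence Analysis and Optimality

The first two lemmas show that a cycle contracts the gap. The third supplies the hard instances.

**Lemma 1.** Under Assumptions 2 and 3, for all $x\ne y$ and $s>0$,

$$
f_i(y)-f_i(x)-\langle g_i(x),y-x\rangle\le\omega(\|y-x\|)\le\omega(s)\Big(1+\frac{\|y-x\|^2}{s^2}\Big). \tag{7}
$$

Moreover, for all $x,y\in\mathcal X$,

$$
\frac1n\sum_i\|g_i(x)-g_i(y)\|^2\le\frac{8\omega(s)}{s^2}\big(f(x)+f(y)-2f^\star+2\omega(s)\big). \tag{8}
$$

*Proof.* See Appendix A.

**Lemma 2.** Let $\Phi(N)=\omega(D/N)+\Lambda(m,KN)$. If $\Gamma\ge256\,\Phi(N)$, then a cycle of length $N$ gives $f(\hat c)-\bar f^+\le0.7\,\Gamma$.

*Proof.* See Appendix B.

For the lower bound, fix a threshold $B\in\{0,1,\dots,\infty\}$. The first $B$ calls of an agent in a stage are *light*. An agent that makes more than $B$ calls in a stage is *heavy* in that stage.

**Lemma 3.** Consider a deterministic protocol that makes at most $W$ calls in total. Let $\mathcal X$ be a ball of diameter $D$ in dimension $d\ge4W+4$. Suppose that $L,S,Q\ge1$ satisfy the following on every instance:

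- (a) At most $L\lfloor n/2\rfloor$ pairs (agent, stage) are heavy.
- (b) The sum, over stages, of the largest number of light calls made by one agent is at most $S-1$.
- (c) The total number of light calls is at most $n(Q-1)$.

Then there are differentiable functions $f_i\ge0$ that satisfy Assumption 3, vanish at a common point of $\mathcal X$, and give

$$
f(\hat x)-f^\star\ge\frac14\min\left\{\omega\Big(\frac D{32L}\Big),\ Q\,\omega\Big(\frac D{32Q\sqrt S}\Big)\right\}.
$$

*Proof.* See Appendix C.

**Theorem 1 (Convergence rate of Relay-LA).** Let Assumptions 1–3 hold, and let $N$ be a power of two. After the cycles of length $N$, or after Step 1 if $N=1$,

$$
\bar f\le f^\star\le f(c)\le\bar f+256\big[\omega(D/N)+\Lambda(m,KN)\big].
$$

By then the algorithm has used at most $12KN$ calls per agent and $48(m+\Delta)N$ rounds. The bound holds simultaneously for every modulus that the instance satisfies.

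*Proof.* By (7), the gap after Step 1 is at most $\omega(D)\le256\,\Phi(1)$. The gap never increases, and (2) gives $\Phi(N/2)\le4\Phi(N)$.

Suppose the gap is at most $256\,\Phi(N/2)$ before the cycles of length $N$. While it exceeds $256\,\Phi(N)$, Lemma 2 multiplies it by at most $0.7$ per cycle. Since $0.7^4<1/4$, four cycles bring it to at most $256\,\Phi(N)$. This proves the bound by induction.

Step 1 costs two calls and $4\Delta$ rounds. A cycle of length $N'\ge2$ costs $KN'+1\le\frac32KN'$ calls and at most $N'(6m+2\Delta)+2\Delta\le N'(6m+3\Delta)$ rounds. The lengths of all cycles sum to $8N-8$, which gives the stated totals. ∎

For $\zeta\in\{\rho,\Delta\}$, define

$$
\Psi(\zeta)=\min_{1\le N\le\min\{T,\,R/\zeta\}}\Big[\omega\Big(\frac DN\Big)+\Lambda\Big(\min\Big\{n,\frac RN\Big\},\,T\Big)\Big], \tag{9}
$$

where $N$ ranges over real numbers.

**Theorem 2 (Optimal trade-off).** Let Assumptions 1–3 hold, with $T\ge2$ and $R\ge4\Delta$.

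- (i) For every $\mathcal X$ and $d$, Relay-LA attains $\mathcal E(R,T)\lesssim\Psi(\Delta)$.
- (ii) If $\mathcal X$ is a ball and $d\ge4nT+4$, then $\mathcal E(R,T)\gtrsim\Psi(\rho)$. This holds even if the $nT$ calls may be divided freely among the agents, and even under the promise that $f_i(x^\star)=\min f_i=0$ for all $i$.
- (iii) We have $\Psi(\Delta)\le(\Delta/\rho)^2\,\Psi(\rho)$.

In particular, in the setting of (ii), $\mathcal E(R,T)\asymp\Psi(\Delta)$ whenever $\rho\asymp\Delta$. The constants do not depend on $\mu$.

*Proof of (i).* Let $N_*$ attain $\Psi(\Delta)$. If $N_*<96$, Step 1 alone gives error at most $\omega(D)\lesssim\omega(D/N_*)$.

Otherwise choose a power of two $N\in(N_*/192,\,N_*/96]$, and set

$$
m=\lfloor\min\{n,R/N_*\}\rfloor,\qquad K=\lfloor T/(12N)\rfloor .
$$

Both $m$ and $\Delta$ are at most $R/N_*$, so $48(m+\Delta)N\le R$. Also $T/24\le KN\le T/12$. The claim follows from Theorem 1 and (2).

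*Proof of (ii).* We apply Lemma 3 four times, absorbing constants by (2). We also use $\Lambda(m,T)\le\omega(D)$ for $m\ge1$.

First take $B=\infty$, $L=1$, $S=4nT$ and $Q=2T$. This gives

$$
\mathcal E\gtrsim\Lambda(n,T). \tag{10}
$$

Second, for $1\le N\le T$, take $B+1=\lceil T/N\rceil$. There are at most $nT/(B+1)\le nN$ heavy pairs, and $n\le3\lfloor n/2\rfloor$, so $L=3N$ is valid. Since $(R+1)B+1\le4RT/N$, we may take $S=4RT/N$ and $Q=2T$. Hence

$$
\mathcal E\gtrsim\min\{\omega(D/N),\ \Lambda(R/N,T)\}. \tag{11}
$$

Third, take $B=0$, $L=3T$ and $S=Q=1$. Then

$$
\mathcal E\gtrsim\omega(D/T). \tag{12}
$$

Fourth, choose sets $V_1,V_2$ of size $\lceil n/4\rceil$ at distance $\rho$. Give all agents of $V_1$ a function $F_1$, all agents of $V_2$ a function $F_2$, and the other agents the zero function. Divide the stages into blocks of $\rho$ consecutive stages.

An answer received in one set cannot influence a call in the other set during the same block. Two parties holding $F_1$ and $F_2$ can therefore simulate each block in one stage, exchanging all answers between blocks. Apply Lemma 3 to this two-agent protocol with $B=0$, $S=Q=1$ and $L=2\lceil(R+1)/\rho\rceil\le4R/\rho$. Since $f\ge(F_1+F_2)/4$ and $f^\star=0$,

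$$
\mathcal E\gtrsim\omega(D\rho/R). \tag{13}
$$

Let $a(N)$ and $b(N)$ be the two summands in (9), and put $\bar N=\min\{T,R/\rho\}$. By (10) and (11), $\mathcal E\gtrsim\min\{a(N),b(N)\}$ on $[1,\bar N]$. By (12) and (13), $\mathcal E\gtrsim a(\bar N)$.

If $b(\bar N)\le a(\bar N)$, then $\Psi(\rho)\le2a(\bar N)\lesssim\mathcal E$. Otherwise, since $b(1)\le a(1)$, continuity gives an $N$ with $a(N)=b(N)$. Then $\Psi(\rho)\le2a(N)\lesssim\mathcal E$.

*Proof of (iii).* Replace a minimizer $N$ for $\Psi(\rho)$ by $\min\{N,R/\Delta\}$, which is at least $\max\{1,N\rho/\Delta\}$. The first summand grows by a factor of at most $(\Delta/\rho)^2$, and the second does not grow. ∎

**Remark 2.** For given budgets, the best choice of $(m,K)$ depends on the shape of $\mu$ but not on its scale. Once $(m,K)$ is fixed, the algorithm uses no information about $\mu$.

## V. Consequences for Standard Function Classes

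The budget and dimension hypotheses of Theorem 2 remain in force.

**Corollary 1 (Hölder gradients).** Let $\mu(r)=Mr^\nu$ with $0\le\nu\le1$, and put $T_\nu=T^{(1+3\nu)/(1+\nu)}$. Then

$$
\Psi(\zeta)\asymp MD^{1+\nu}\left(\frac1{\sqrt{nT_\nu}}+\frac1T+\frac\zeta R+\frac1{(RT_\nu)^{1/3}}\right)^{1+\nu}.
$$

*Proof.* Here $\Lambda(m,T)=MD^{1+\nu}(mT_\nu)^{-(1+\nu)/2}$. It therefore suffices to minimize

$$
\frac1N+\frac1{\sqrt{nT_\nu}}+\sqrt{\frac N{RT_\nu}} .
$$

Every admissible $N$ has $1/N\ge\max\{1/T,\zeta/R\}$. The larger of the first and third terms is at least $(RT_\nu)^{-1/3}$. The choice $N=\min\{T,R/\zeta,(RT_\nu)^{1/3}\}$ attains these bounds up to constants. ∎

Put $H=(MD^{1+\nu}/\varepsilon)^{1/(1+\nu)}$, and suppose $\rho\asymp\Delta$. Up to constants, accuracy $\varepsilon$ is attainable if and only if

$$
T\gtrsim H,\qquad R\gtrsim\Delta H,\qquad nT_\nu\gtrsim H^2,\qquad RT_\nu\gtrsim H^3 .
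$$

For $\nu=1$, the first two conditions imply the others, so additional agents save nothing. For every $\nu<1$, the fourth condition does not follow from the first three.

The case $\nu=0$ gives (1). Indeed, $G$-Lipschitz functions have modulus $2G$. Conversely, the hard functions for $\mu\equiv G$ have zero gradient at $x^\star$, so they are $G$-Lipschitz.

In that case, at the minimal number of rounds $R\asymp\Delta H$, the optimal work per agent is $H+H^2/\Delta$. Thus the $H^2$ calls of [5], [6] are unavoidable for deterministic round-optimal methods on a complete graph. On a path they can be reduced by a factor of order $\min\{n,H\}$.

**Corollary 2 (Linear speedup).** For $G$-Lipschitz functions on any connected graph, the following hold.

- (i) If $T\ge n$ and $R\ge n^{3/2}T^{1/2}$, Relay-LA attains error $\mathcal O(GD/\sqrt{nT})$.
- (ii) A deterministic guarantee of $A\cdot GD/\sqrt{nT}$ requires $T\gtrsim n/A^2$ and $R\gtrsim n^{3/2}T^{1/2}/A^3$.
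- (iii) A protocol that makes at most one call per agent per stage has worst-case error at least $GD/(128\sqrt{R+2})$, for every $n$.

*Proof.* For (i), use Theorem 2(i), Corollary 1 and $\Delta\le n$. For (ii), use the terms $1/T$ and $(RT)^{-1/3}$ of the lower bound. For (iii), apply Lemma 3 with $B=L=1$ and $S=Q=R+2$. ∎

Part (iii) is essentially the classical resisting-oracle bound [9]. It shows that no stepsize or level rule can give the iteration of [1] a linear speedup on this class. When $R=T$ and agents may take turns, the speedup is possible exactly for $n\lesssim T^{1/3}$.

## VI. Conclusion

We have determined the deterministic trade-off between gradient evaluations and communication for every modulus of smoothness. A single certified level-value suffices to attain it, and the exact local optimal values do not improve it.

The savings concern work per agent. They do not shorten the elapsed time, whose lower bound in [6] still applies. The algorithm uses a spanning tree, and the network term is not determined here when $\rho\ll\Delta$. The lower bound requires high dimension and does not cover randomized protocols, which can exploit sampling and estimators such as those of [20].

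## Appendix

### A. Proof of Lemma 1

By convexity, the left side of (7) is at most $\langle g_i(y)-g_i(x),y-x\rangle\le\omega(\|y-x\|)$. Monotonicity and (2) give $\omega(r)\le\omega(s)\max\{1,r^2/s^2\}$. This proves (7).

Let $x^\star$ be a minimizer. Choose $g_i^\star\in\partial f_i(x^\star)$ such that $\sum_i\langle g_i^\star,x-x^\star\rangle\ge0$ on $\mathcal X$. The functions

$$
\varphi_i(x)=f_i(x)-f_i(x^\star)-\langle g_i^\star,x-x^\star\rangle
$$

are nonnegative on $\mathbb R^d$, and their mean is at most $f(x)-f^\star$ on $\mathcal X$.

Put $h=g_i(x)-g_i^\star$. Applying (7) at the point $x-s^2h/(2\omega(s))$ gives

$$
0\le\varphi_i(x)+\omega(s)-\frac{s^2\|h\|^2}{4\omega(s)} .
$$

Average this over $i$, do the same at $y$, and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. The result is (8). ∎

### B. Proof of Lemma 2

Fix $u\in\mathcal X$. Let $s=D/(J\sqrt{mJ})$, so that $J\omega(s)\le\Gamma/256$. For a step $j$ in pass $t$, define

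$$
\pi_{i,j}=p_{i,t-1}+\sigma(z_{i,j}-\tilde x_t).
$$

The mean of $\pi_{i,j}$ over that pass is $p_{i,t}$.

*Step 1: the token.* Let $z$ be the token just before the step, and write $g=g_i(w_{i,j})$ and $A_j=J+j\in[J,2J]$. We have $y_{i,j}-w_{i,j}=(z_{i,j}-z)/A_j$. Since $\ell_{i,j}$ is an affine minorant of $f_i$, (7) gives

$$
\begin{aligned}
A_jf_i(y_{i,j})-A_{j-1}f_i(y_{i,j-1})\le{}&\ell_{i,j}(u)+\langle g,z_{i,j}-u\rangle\\
&+2J\omega(s)+\frac{\omega(s)}{Js^2}\|z_{i,j}-z\|^2 .
\end{aligned}
$$

The projection in (4) gives

$$
\langle g+\pi_{i,j},z_{i,j}-u\rangle\le\frac\theta2\big(\|z-u\|^2-\|z_{i,j}-u\|^2-\|z_{i,j}-z\|^2\big).
$$

By (3), $\omega(s)/(Js^2)=J\omega(s)\,mJ/D^2\le\theta/2$. The terms in $\|z_{i,j}-z\|^2$ can therefore be dropped after combining the two inequalities.

The remaining squared distances telescope along each token, and there are at most $n/m$ tokens. Let $\ell$ be the mean of all the $\ell_{i,j}$. Summing and dividing by $nJ$ yields

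$$
\frac2n\sum_if_i(y_{i,J})-f(c)-\ell(u)\le2J\omega(s)+\frac{\theta D^2}{2mJ}-\frac1{nJ}\sum_{i,j}\langle\pi_{i,j},z_{i,j}-u\rangle . \tag{14}
$$

*Step 2: consensus.* Put $q_i=-g_i(\hat c)$, and let $\bar q$ be their mean. By (4) and (6), $2(y_{i,J}-\hat c)=\frac1N\sum_t(\bar z_{i,t}-x_t)$. Convexity gives

$$
2f_i(\hat c)\le2f_i(y_{i,J})+\frac1N\sum_t\langle q_i,\bar z_{i,t}-x_t\rangle . \tag{15}
$$

Let $d_t=x_t-x_{t-1}$, so that $d_0=0$ and $\tilde x_t-x_t=d_{t-1}-d_t$. For each step in pass $t$,

$$
\begin{aligned}
&\langle q_i,z_{i,j}-x_t\rangle-\langle\pi_{i,j},z_{i,j}-u\rangle\\
&\quad=\langle q_i-\pi_{i,j},z_{i,j}-\tilde x_t\rangle+\langle q_i-\pi_{i,j},d_{t-1}-d_t\rangle+\langle\pi_{i,j},u-x_t\rangle .
\end{aligned}
$$

We average these three terms over the steps of the pass and over the agents, and then sum over $t$.

The first term is concave in $z_{i,j}$. Its mean over the steps of agent $i$ is therefore at most

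$$
\langle q_i-p_{i,t},\bar z_{i,t}-\tilde x_t\rangle=\frac{\|q_i-p_{i,t-1}\|^2-\|q_i-p_{i,t}\|^2-\|p_{i,t}-p_{i,t-1}\|^2}{2\sigma}.
$$

By (5), the mean of the third term satisfies

$$
\langle\bar p_t,u-x_t\rangle\le\frac\sigma2\big(\|u-x_{t-1}\|^2-\|u-x_t\|^2-\|d_t\|^2\big).
$$

For the second term, summation by parts and Young's inequality give

$$
\begin{aligned}
\sum_t\langle\bar q-\bar p_t,d_{t-1}-d_t\rangle
&=\sum_t\langle\bar p_{t-1}-\bar p_t,d_{t-1}\rangle-\langle\bar q-\bar p_N,d_N\rangle\\
&\le\frac{\sum_t\|\bar p_t-\bar p_{t-1}\|^2+\|\bar q-\bar p_N\|^2}{2\sigma}+\frac\sigma2\sum_t\|d_t\|^2 .
\end{aligned}
$$

By Jensen's inequality, the negative terms in the two preceding bounds absorb this. The total is thus at most $V/(2\sigma)+\sigma D^2/2$, where $V=\frac1n\sum_i\|g_i(\hat c)-g_i(c)\|^2$.

Combine this with (14) and (15), and let $u$ minimize $\ell$ over $\mathcal X$. Since $\ell(u)\le\bar f^+$,

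$$
2f(\hat c)-f(c)-\bar f^+\le2J\omega(s)+\frac{\theta D^2}{2mJ}+\frac{\sigma D^2}{2N}+\frac V{2\sigma N}. \tag{16}
$$

*Step 3: contraction.* Put $\Gamma^+=f(\hat c)-\bar f^+$. The left side of (16) is at least $2\Gamma^+-\Gamma$. The first three terms on the right sum to at most $\Gamma/128+\Gamma/8$.

Apply (8) at the scale $r=D/N$, for which $\omega(r)\le\Gamma/256$:

$$
\frac V{2\sigma N}=\frac{4r^2V}\Gamma\le\frac{32\,\omega(r)}\Gamma\big(\Gamma^++\Gamma+2\omega(r)\big)\le\frac18\Big(\Gamma^++\frac{129}{128}\Gamma\Big).
$$

Hence $\frac{15}8\Gamma^+\le1.26\,\Gamma$, and so $\Gamma^+\le0.7\,\Gamma$. ∎

### C. Proof of Lemma 3

The construction hides two families of directions. A simultaneous batch of light calls reveals one direction of the first family. A direction of the second family appears only after half of the agents have been heavy.

Orthogonal resisting oracles go back to [9], and their local smoothing to [18]. Waiting for half of the components is an idea of [8]. The function $U_i$ below plays a role similar to the wall function of [19].

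*Step 1: parameters.* By rescaling and translating, assume that $\mathcal X$ is the ball of radius $2$ about the origin, so $D=4$. Write $x=(u,v)$, with both factors of dimension at least $2W+2$. Set

$$
s_1=\frac1{8L},\qquad s_2=\frac1{8Q\sqrt S},\qquad \kappa=\min\{\omega(s_1),\,Q\,\omega(s_2)\},
$$

$$
G_1=\kappa L,\qquad G_2=\kappa\sqrt S,\qquad \lambda_j=\frac{s_j}{G_j},\qquad \delta=\frac\kappa{8Q}.
$$

Then

$$
8G_j\le\mu(s_j),\qquad \lambda_1G_1^2=\kappa/8,\qquad \lambda_2G_2^2=\delta .
$$

We must force an error of at least $\kappa/4$.

*Step 2: the adversary.* It maintains the following objects:

- orthonormal vectors $a_1,\dots,a_k$ in the first factor, initially with $k=0$;
- the points $u^l=L^{-1/2}(a_1+\dots+a_l)$ for $0\le l\le k$;
- sets of agents $A_0,\dots,A_k$, initially with $A_0=\emptyset$;
- for each agent, a counter $\tau_i$ and a convex function $h_i$, both initially zero.

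Call an affine function $\xi$ of $u$ *admissible for $i$* if

$$
\nabla\xi\in\operatorname{span}(a_1,\dots,a_k),\qquad \|\nabla\xi\|\le G_1,\qquad \xi(u^l)\le\kappa\,\mathbf 1[i\notin A_l]\quad(0\le l\le k).
$$

Let $U_i$ be the supremum of these functions. It is finite, convex and $G_1$-Lipschitz. Calls are answered with the value and gradient of the current Moreau envelope

$$
F_i(u,v)=\min_{y,w}\Big\{h_i(y,w)+\frac{\|u-y\|^2}{2\lambda_1}+\frac{\|v-w\|^2}{2\lambda_2}\Big\}. \tag{17}
$$

To *add a piece* means to replace $h_i$ by its maximum with that piece, where $U_i$ is frozen at its present version. Agents do not interact within a stage, so each stage can be processed in the following order.

**Light calls.** For $j=1,2,\dots$, collect the $j$th light calls of all agents that make one, stopping when there are none. For each such batch, choose a unit vector $e$ in the second factor. It must be orthogonal to all earlier vectors $e$ and to the $v$-parts of all calls so far, including this batch. For each caller $i$, add the piece

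$$
U_i(u)-G_2\langle e,v\rangle-\tau_i\delta, \tag{18}
$$

increase $\tau_i$ by one, and answer the call.

**Heavy agents.** Treat these one at a time. Put $i$ into $A_k$, add the piece

$$
U_i(u)-\tau_i\delta, \tag{19}
$$

and answer all its remaining calls in this stage. If now $|A_k|=\lfloor n/2\rfloor$, choose a unit vector $a_{k+1}$ orthogonal to $a_1,\dots,a_k$ and to the $u$-parts of all calls so far. Then set $A_{k+1}=\emptyset$ and increase $k$.

After the last stage, process one extra light batch in which every agent calls at $\hat x$. Let $f_i$ be the final $F_i$. There are at most $W+1$ query points and at most $W+1$ chosen vectors in each factor, so the dimensions suffice.

*Step 3: regularity.* At every moment, $h_i$ is $G_1$-Lipschitz in $u$ and $G_2$-Lipschitz in $v$. The envelope $F_i$ is convex and differentiable. If $(y,w)$ is the minimizer in (17), then

$$
\nabla F_i(u,v)=\Big(\frac{u-y}{\lambda_1},\frac{v-w}{\lambda_2}\Big)\in\partial h_i(y,w). \tag{20}
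$$

Let $b=(b_1,b_2)$ be the difference of the gradients at two points at distance at most $r$. Then $\|b_j\|\le2G_j$, and monotonicity of $\partial h_i$ gives

$$
\lambda_1\|b_1\|^2+\lambda_2\|b_2\|^2\le r\|b\| .
$$

Choose the index $j$ with the larger $\|b_j\|$, so that $\|b\|^2\le2\|b_j\|^2$. It follows that

$$
\|b\|\le\min\{3G_j,\,2r/\lambda_j\}\le\mu(s_j)\min\{1,r/s_j\}\le\mu(r).
$$

Thus Assumption 3 holds throughout the construction.

*Step 4: consistency.* Suppose that $y$ is orthogonal to all vectors $a_l$ chosen after some moment. We claim that $U_i(y)$ never exceeds its value at that moment. Let $P$ be the projection onto the span of the vectors $a_l$ present then. If $\xi$ is admissible later, then $\xi\circ P$ was admissible then, because the sets $A_l$ only grow. Also $\xi(y)=\xi(Py)$, which proves the claim.

Now consider a call by agent $i$ at $(u,v)$. Let $(y,w)$ be the minimizer in (17) when the call is answered. With the updated counter,

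$$
h_i(y,w)\ge U_i(y)-\tau_i\delta . \tag{21}
$$

For a call that is not light, this follows from (19). For a light call it follows from (18), because (20) gives

$$
G_2\langle e,w\rangle=G_2\langle e,w-v\rangle\le\lambda_2G_2^2=\delta .
$$

The function $h_i$ depends only on the directions already chosen. By (20), $(u-y,v-w)$ lies in their span. Hence $y$ and $w$ are orthogonal to all directions chosen later. By the claim, and because counters only increase, every later piece is at most the right side of (21) at $(y,w)$.

So $h_i(y,w)$ never changes again. Every later envelope dominates the present one and equals it at $(u,v)$. Both are differentiable, so their gradients also agree there.

The transcript is therefore, at every moment, a true run on a valid instance, and hypotheses (a)–(c) apply. At the end, $k\le L$, there are at most $S$ vectors $e$, and $\frac1n\sum_i\tau_i\le Q$.

*Step 5: a common minimizer.* With the final $k$, put

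$$
x^\star=\Big(u^k,\ S^{-1/2}\sum e\Big),
$$

where the sum runs over all chosen vectors $e$. Then $\|x^\star\|\le\sqrt2$, so $x^\star\in\mathcal X$.

Consider a piece added when $l$ vectors $a_1,\dots,a_l$ were present. Its frozen function satisfies $U_i(u^k)=U_i(u^l)\le\kappa$. In (18), the linear term equals $-\kappa$ at $x^\star$. In (19), we had $i\in A_l$, so $U_i(u^l)\le0$. Thus every piece is nonpositive at $x^\star$. Since $h_i\ge0$, we obtain $f_i\ge0$ and $f_i(x^\star)=0$.

*Step 6: the error.* Enlarge the last set $A_k$ to exactly $\lfloor n/2\rfloor$ agents. Put $\chi_{i,l}=\mathbf 1[i\notin A_l]$, and define

$$
\xi_i(u)=\kappa\Big(\chi_{i,0}+\sqrt L\sum_{l=1}^k(\chi_{i,l}-\chi_{i,l-1})\langle a_l,u\rangle\Big).
$$

Then $\xi_i(u^l)=\kappa\chi_{i,l}$ and $\|\nabla\xi_i\|\le\kappa\sqrt{Lk}\le G_1$. Enlarging $A_k$ only tightens the constraints, so $\xi_i$ was admissible for $i$ in the extra batch.

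All the sets $A_l$ now have the same size. The linear terms therefore cancel when we average over agents:

$$
\frac1n\sum_i\xi_i\equiv\kappa\Big(1-\frac{\lfloor n/2\rfloor}n\Big)\ge\frac\kappa2 .
$$

Write $\hat x=(\hat u,\hat v)$. The last vector $e$ is orthogonal to $\hat v$, so $h_i(\hat x)\ge\xi_i(\hat u)-(\tau_i-1)\delta$. The Lipschitz bounds on $h_i$ and (17) give

$$
f_i\ge h_i-\tfrac12\lambda_1G_1^2-\tfrac12\lambda_2G_2^2=h_i-\frac\kappa{16}-\frac\delta2 .
$$

Averaging over the agents, we conclude that

$$
f(\hat x)\ge\frac\kappa2-Q\delta-\frac\kappa{16}\ge\frac\kappa4 . \qquad∎
$$
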